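\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\begin{document}

\title{Optimal Concentration for Estimating All Bounded Phi-Divergences on a Partition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two unknown distributions are observed through $n$ samples each on a partition with $m\ge3$ cells, which is fixed or built from separate data. For every bounded $\phi$-divergence with a continuous convex generator, every $n$ and every $\delta\le1/4$, we determine up to absolute constants the smallest error that can be guaranteed with probability $1-\delta$. For total variation and small $\varepsilon$, the required sample size has order $\varepsilon^{-2}[m/\log(e+m/t)+t]$, where $t=\log(1/\delta)$. We also construct a single estimated pair of distributions, depending on neither $\phi$ nor $\delta$, that attains the optimal error for all these divergences simultaneously whenever $\delta\le\min\{1/n,1/4\}$. If $m\ge\log^2n$, the same holds for all $\delta\le1/4$ up to an explicit extra term, which does not change the order for total variation, Hellinger or Jensen--Shannon.
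\end{abstract}

\section{Introduction}
Suppose that a sample space is divided into $m$ cells, to which two unknown distributions assign probabilities $P=(p_1,\ldots,p_m)$ and $Q=(q_1,\ldots,q_m)$. A convex function $\phi$ defines the divergence
\begin{equation}
D_\phi(P\|Q)=\sum_{i=1}^m q_i\,\phi(p_i/q_i).
\end{equation}
A cell with $q_i=0$ contributes $p_i\phi'(\infty)$, where $\phi'(\infty)=\lim_{x\to\infty}\phi(x)/x$. We observe $n$ independent samples from each distribution and ask what error can be guaranteed with probability $1-\delta$.

Small values of $\delta$ matter when an estimate serves as a confidence bound or enters a union bound. It is also useful to control many $\phi$ at once. For instance, the Bayes errors of testing $P$ against $Q$ under all priors form a family of divergences, up to affine changes, and this family determines the optimal ROC curve.

Partition estimators for continuous distributions were studied by \citet{WKV}. \citet{LM} proved a concentration bound for general $\phi$ on an equal-mass partition of $\mathbb R^d$, built from the same sample. They split the error into an integration error and a sampling error. Their bound on the sampling error requires $n$ to exceed $m^{d+1/d-1}/\varepsilon^4$ and $(m+\log(1/\delta))/\varepsilon^2$, up to factors involving $\phi$. Our subject is the least possible sampling error.

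At constant confidence, optimal rates are known for the common divergences. \citet{VV} showed that order $m/\log m$ samples are necessary and sufficient for total variation at small constant accuracy. For $\log n\lesssim\log m$, minimax mean squared errors were found by \citet{JHW} for total variation and by \citet{HJW16} for the Hellinger, KL and $\chi^2$ divergences; see also \citet{BZLV}. Taking medians of such estimators multiplies the sample size by $\log(1/\delta)$. For one-sample properties, \citet{ADOS} and \citet{HO} obtained failure probabilities of the form $\exp(-n^{1-c}\varepsilon^2)$ for fixed $c>0$. The exact dependence on $\delta$ is known for closeness testing \citep{DGKPP}, for affine functionals over convex classes \citep{PW}, and for min-entropy \citep{Wang}.

A related line of work seeks one estimated distribution that is optimal for many properties. Examples are profile maximum likelihood \citep{ADOS,Acharya,HS} and local moment matching \citep{HJW18}. For one-sample Lipschitz properties these methods are optimal at accuracies above roughly $n^{-1/3}$. Under a mild condition on the estimator, \citet{Han} proved that no plug-in method is optimal for all such properties below that level.

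We prove two results for $m\ge3$ cells, $\delta\le1/4$, and continuous convex $\phi$ with $\phi(0)$ and $\phi'(\infty)$ finite.
\begin{itemize}
\item Theorem~\ref{thm:one} gives the optimal error for every $\phi,m,n,\delta$, up to absolute constants. The familiar gain of $\log m$ becomes $\log(e+m/\log(1/\delta))$, so the cost of confidence is not additive. At $\log(1/\delta)=m/\log m$ and small $\varepsilon$, total variation needs order $m/(\varepsilon^2\log\log m)$ samples. Adding $\log(1/\delta)/\varepsilon^2$ to the constant-confidence sample size would give only $m/(\varepsilon^2\log m)$.
\item Theorem~\ref{thm:all} gives one pair $(\widehat P,\widehat Q)$ whose divergences attain this error for all $\phi$ on a single event of probability $1-\delta$, for every $\delta\le1/n$. For larger $\delta$ we assume $m\ge\log^2n$ and incur an explicit extra term. Thus no threshold like $n^{-1/3}$ appears for convex $\phi$.
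\end{itemize}

Polynomial approximation and its dual, moment matching, come from \citet{LNS}, \citet{CL} and \citet{WY}. Approximation on a window chosen from the data comes from \citet{JHW} and \citet{HJW16}. We also use the representation of a divergence as a mixture of Bayes errors \citep{LV}, and the intersection of confidence sets as in \citet{DLLO}. The main new step is to show that the random part of the error concentrates uniformly over all convex $\phi$, at a scale adapted to each $\phi$.

\section{A Local Polynomial Method for $\phi$-Divergence Estimation}
\label{sec:method}
Throughout, $m\ge3$, $n\ge1$, and $\|\cdot\|$ is the supremum norm. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide absolute constants only. Estimators may be randomized.

\begin{assumption}\label{ass}
The function $\phi:[0,\infty)\to\mathbb R$ is continuous and convex, and $\phi'(\infty)<\infty$.
\end{assumption}

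Define
\[
g(\eta)=(1-\eta)\phi\Big(\frac{\eta}{1-\eta}\Big)-(1-\eta)\phi(0)-\eta\phi'(\infty),
\qquad f(a,b)=(a+b)\,g\Big(\frac a{a+b}\Big).
\]
Then $g$ belongs to the class $\mathcal G$ of continuous convex functions on $[0,1]$ that vanish at both endpoints. We call $f$ the \emph{homogeneous extension} of $g$, and use the same term for other functions on $[0,1]$. We have
\[
D_\phi(P\|Q)=\phi(0)+\phi'(\infty)+D(g),\qquad D(g):=\sum_i f(p_i,q_i),
\]
so it suffices to estimate $D(g)$.

\begin{definition}
Let $E_j$ be the uniform distance on $[0,1]$ from $g$ to the polynomials of degree at most $j$. Let $\omega$ be the modulus of continuity of $\vartheta\mapsto g(\sin^2\vartheta)$. For $t\ge1$ put
\[
L=\log\Big(e+\frac mt\Big),\quad
J=\max\Big\{1,\sqrt{\frac{nL}m}\Big\},\quad
h=\sqrt{\frac tn},\quad
B=\max_{1\le j\le J}j^2E_j,
\]
and define
\begin{equation}\label{eq:rate}
\rho_\phi(t)=\frac B{J^2}+\omega(h),\qquad
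\kappa_\phi=\bigg(\frac1n\int_{1/(4n)}^{1-1/(4n)}\frac{g(\eta)^2}{\eta^2(1-\eta)^2}\,d\eta\bigg)^{1/2}.
\end{equation}
\end{definition}

The optimal error will be $\rho_\phi(\log(1/\delta))$, and $\kappa_\phi$ is the extra term in the simultaneous bound. We often write $\rho$ and $\kappa$. Subadditivity of $\omega$ and $g(0)=g(1)=0$ give
\begin{equation}\label{eq:basic}
\omega(\theta)\le(1+\theta/h)\,\omega(h),\qquad
\|g\|\le2E_1,\qquad
\min\{h,1\}\,\|g\|\lesssim\omega(h).
\end{equation}
The definitions also show that $\rho_\phi(t')\lesssim\rho_\phi(t)$ when $t\le t'\lesssim t$.

We use the following classical facts \citep{DL,DT}. Here $\Delta_y^r$ is the central difference of order $r$ and step $y$.

\begin{proposition}\label{prop:classical}
\begin{itemize}
\item[\rm(a)] {\rm(Markov, Bernstein.)} Let $u$ be a polynomial of degree at most $j$ on $[0,1]$. Its coefficient of $\eta^r$ is at most $(2j)^{2r}\|u\|/(2r)!$ in absolute value. For $r\le4$,
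\[
|u^{(r)}(\eta)|\lesssim\|u\|\min\{j^{2r},\ j^r(\eta(1-\eta))^{-r/2}\}.
\]
\item[\rm(b)] {\rm(Jackson, Favard.)} We have $E_j\lesssim\omega(1/j)$. For every $r\ge1$, a smooth $2\pi$-periodic function $u$ is within $\frac\pi2(j+1)^{-r}\|u^{(r)}\|$ of a trigonometric polynomial of degree at most $j$.
\item[\rm(c)] {\rm(Ditzian, Totik.)} For $k\ge5$, the distance from $u\in C[\alpha,\beta]$ to the polynomials of degree at most $k$ is $\lesssim\sup|\Delta_y^4u(a)|$. The supremum is over $0<y\le\sqrt{(a-\alpha)(\beta-a)}/k$ with $a\pm2y\in[\alpha,\beta]$. Also, $E_j\lesssim j^{-2}\|\eta(1-\eta)g''\|$ if $g'$ is locally absolutely continuous.
\end{itemize}
\end{proposition}

Table~\ref{tab} lists the sample sizes that follow from Theorem~\ref{thm:one}. The first two rows use Bernstein's theorem that $|x|$ has best approximation error of order $1/j$ on $[-1,1]$. The others use Proposition~\ref{prop:classical}(c) and the identity $\eta(1-\eta)g''(\eta)=x(1+x)\phi''(x)$, where $x=\eta/(1-\eta)$. In the last two rows we assume $p_i\le Uq_i$ for a known $U\ge2$. We then continue $\phi$ by its tangent beyond $U$, which leaves the divergence unchanged.

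\begin{table}[ht]
\centering
\caption{Sample size for small error $\varepsilon$ and failure probability $e^{-t}\le1/4$. The first three rows are exact orders. The last two are upper bounds.}
\label{tab}
\begin{tabular}{llll}
\hline\hline
Divergence & $B$ & $\omega(h)$, $h\le1$ & Sample size\\
\hline
Total variation & $J$ & $h$ & $m/(L\varepsilon^2)+t/\varepsilon^2$\\
Squared Hellinger & $J$ & $h$ & $m/(L\varepsilon^2)+t/\varepsilon^2$\\
Jensen--Shannon & $1$ & $h$ & $m/(L\varepsilon)+t/\varepsilon^2$\\
KL, ratio at most $U$ & $U$ & $U^{1/2}h$ & $Um/(L\varepsilon)+Ut/\varepsilon^2$\\
$\chi^2$, ratio at most $U$ & $U^2$ & $U^{3/2}h$ & $U^2m/(L\varepsilon)+U^3t/\varepsilon^2$\\
\hline\hline
\end{tabular}
\end{table}

The estimator has two ingredients. Fix an even Schwartz function $\chi$ such that $\int\chi(y)e^{-i\xi y}dy$ equals $1$ for $|\xi|\le2$ and $0$ for $|\xi|\ge4$. For $u\in C[0,1]$ define
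\begin{equation}\label{eq:V}
(V_ku)(\sin^2\vartheta)=\int u\big(\sin^2(\vartheta+y/k)\big)\,\chi(y)\,dy .
\end{equation}
The operator $V_k$ has norm at most $\|\chi\|_1$. It fixes polynomials of degree at most $k$, and its values are polynomials of degree at most $2k-1$. We transfer it to other intervals by an affine map, and to rectangles by applying it in each variable.

The second ingredient is unbiased estimation of polynomials. If $X$ is Poisson with mean $a$, then $\E(1+\xi)^X=e^{a\xi}$. Hence $(a-\beta)^j$ has the unbiased estimator
\begin{equation}\label{eq:charlier}
\frac{d^j}{d\xi^j}\Big[(1+\xi)^Xe^{-\beta\xi}\Big]_{\xi=0}.
\end{equation}
Products of these estimate polynomials in the means of two independent Poisson variables.

In Algorithm~\ref{alg}, $c_0$ is a small absolute constant and $C_0$ is a large absolute constant chosen after $c_0$.

\begin{algorithm}[H]
\caption{The estimator $\widehat D_t(g)$. Its random choices do not depend on $g$.}
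\label{alg}
\begin{enumerate}
\item If $t\ge n/6$ or $n<m/L$, return $0$.
\item From each sample take two disjoint subsamples whose sizes are independent Poisson$(n/4)$ variables. Return $0$ if there are too few observations. This gives each cell a pair of pilot counts $\widetilde Z_i$ and a pair of main counts $Z_i$.
\item If $m<C_0t$, return $\frac4n\sum_if(Z_i)$.
\item Put $\eta_0=1/(4J^2)$. Obtain $\bar g$ by replacing $g$ with its chords on $[0,\eta_0]$ and $[1-\eta_0,1]$. Let $\bar f$ be the homogeneous extension of $\bar g$.
\item For each cell, let $I_i$ be the rectangle with sides
\[
\big[(\sqrt X-4\sqrt L)_+^2,\ (\sqrt X+4\sqrt L)^2\big],
\]
where $X$ runs over the two coordinates of $\widetilde Z_i$.
\item Put $k=\lfloor c_0L\rfloor$. For continuous $F$, let $\Pi_iF$ be the unbiased estimator, computed from $Z_i$, of the polynomial $V_kF$ formed on $I_i$. Set $\Lambda_iF=\Pi_iF$ if $Z_i\in I_i$, and $\Lambda_iF=F(Z_i)$ otherwise.
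\item Return $\frac4n\sum_i\Lambda_i\bar f$.
\end{enumerate}
\end{algorithm}

Step 2 runs out of observations with probability at most $2e^{-n/6}\le2e^{-t}$. At this cost we may treat all counts as independent Poisson variables. Both $Z_i$ and $\widetilde Z_i$ then have mean
\[
z_i=(a_i,b_i)=\tfrac n4(p_i,q_i)=s_i(\sin^2\vartheta_i,\cos^2\vartheta_i),\qquad \sum_is_i=\frac n2,
\]
with $\vartheta_i\in[0,\pi/2]$, chosen arbitrarily if $s_i=0$. Square roots of vectors are taken coordinatewise. Put
\[
d_i=\max\big\{\|\sqrt{Z_i}-\sqrt{z_i}\|,\ \|\widetilde Z_i^{1/2}-\sqrt{z_i}\|\big\}.
\]
The Poisson Chernoff bound and $x\log(x/a)-x+a\ge(\sqrt x-\sqrt a)^2$ give
\begin{equation}\label{eq:tail}
\PP\{d_i>y\}\le8e^{-y^2}.
\end{equation}

We call $m\ge C_0t$, $n\ge m/L$ the \emph{main regime}. In this regime we write
\[
S=\omega(h)/h,\qquad \Gamma=e^{L/100},\qquad \zeta=e^{L/20},\qquad N=\zeta J .
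\]
There we have
\begin{equation}\label{eq:regime}
J^2=nL/m\le n,\qquad t\asymp me^{-L},\qquad hJ=\sqrt{Lt/m}\le1/2,\qquad \zeta\ge4,\qquad k\ge5 .
\end{equation}
Increasing $C_0$ makes $L$ and $n$ as large, and $hJ$ as small, as we wish. Implied constants in this regime do not depend on $C_0$.

Sections~\ref{sec:approx} and \ref{sec:sampling} bound the error in the main regime. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:main} combines the results.

\section{A bound on the approximation error}
\label{sec:approx}
We work in the main regime. We approximate $g$ by a polynomial to control the bias, and by a smooth convex function to control the fluctuations.

Let $M=\sum j^2E_j$, summed over the powers of two $j=1,2,4,\ldots$ not exceeding $J$. Then $B\lesssim M$. At most $O(L)$ terms have $j>Je^{-L}$, and each of these is at most $B$. Every term is $\lesssim jS$ by Jackson's inequality and \eqref{eq:basic}. Thus $M\lesssim LB+Je^{-L}S$. Since $Jme^{-L}\asymp Jt\le\sqrt{nt}$, we get
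\begin{equation}\label{eq:negligible}
Mm\,e^{-L/50}\lesssim \frac{mB}L+S\sqrt{nt}=n\rho .
\end{equation}
This inequality will absorb most error terms.

\begin{lemma}[A polynomial approximation]\label{lem:poly}
There is a polynomial $G$ with
\[
\|g-G\|\lesssim B/J^2,\qquad \|G''\|\lesssim BJ^2,\qquad \|G'\|+\|\eta(1-\eta)G''\|\lesssim M .
\]
Its homogeneous extension $F$ satisfies
\begin{equation}\label{eq:fourth}
|\Delta_y^4F(\cdot,b)(a)|\lesssim By^2/a\qquad(0<y\le a/2,\ b\ge0),
\end{equation}
and the same holds with the two variables exchanged.
\end{lemma}

\begin{proof}
Let $G_j$ be the best approximation to $g$ of degree at most $j$. Take $G=G_j$ for the largest power of two $j\le J$. Then $G$ is $G_1$ plus the sum of the dyadic differences $u_j=G_j-G_{j/2}$. We have $\|G_1\|\le E_1$ and $\|u_j\|\le2E_{j/2}\lesssim B/j^2$. The first three bounds follow from Proposition~\ref{prop:classical}(a).

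The extension of $G_1$ is linear. Let $F_j$ be the extension of $u_j$, and put $s=a+b$ and $\eta=a/s$. Differentiation gives
\[
\partial_a^2F_j=\frac{(1-\eta)^2u_j''}{s},\qquad
\partial_a^4F_j=\frac{(1-\eta)^4u_j^{(4)}-8(1-\eta)^3u_j'''+12(1-\eta)^2u_j''}{s^3}.
\]
Hence $|\partial_a^2F_j|\lesssim Bj^2/s$ and $|\partial_a^4F_j|\lesssim Bj^2/(a^2s)$. We claim that
\[
|\Delta_y^4F_j(\cdot,b)(a)|\lesssim B\min\Big\{\frac s{j^2},\frac{j^2y^4}{a^2s}\Big\}
=\frac{By^2}a\min\Big\{\frac{as}{j^2y^2},\frac{j^2y^2}{as}\Big\}.
\]
The first bound follows from the size of $u_j$. For $y\le a/4$, the second follows from the fourth derivative. For $y>a/4$, it follows from the first bound if $b\le a$, and from the second derivative if $b>a$. Summing over dyadic $j$ gives \eqref{eq:fourth}.
\end{proof}

For $0<\theta<\pi/2$ define
\[
v_\theta(a,b)=\min\{a\cot\theta,\ b\tan\theta\}.
\]
Let $\Theta=[1/(4J),\ \pi/2-1/(4J)]$. For $w\ge0$ on $\Theta$ put
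\[
\|w\|_*=\|w\|+\int_\Theta\frac{w(\theta)}{\sin\theta\cos\theta}\,d\theta .
\]

\begin{lemma}[A convex approximation]\label{lem:convex}
We have $\|g-\bar g\|\lesssim B/J^2$. There is $g_1\in\mathcal G$ with homogeneous extension $f_1=-\int_\Theta v_\theta\,w(\theta)\,d\theta$, where $w\ge0$, such that
\[
\|\bar g-g_1\|\lesssim\frac M{\zeta J^2},\qquad |g_1|\lesssim|\bar g|,\qquad
\|w\|_*\lesssim\zeta M,\qquad \int w\lesssim\kappa\sqrt{n\log n}.
\]
\end{lemma}

\begin{proof}
The chord error is at most $2\|g-G\|+\eta_0^2\|G''\|\lesssim B/J^2$. The function $\bar g$ is convex. Its second derivative is a positive measure $\nu$ on $[\eta_0,1-\eta_0]$, and
\[
\bar g(\eta)=-\int\min\{\eta(1-u),\,u(1-\eta)\}\,\nu(du).
\]
The mass of $\nu$ is $(|g(\eta_0)|+|g(1-\eta_0)|)/\eta_0\lesssim\|G'\|+B\lesssim M$. Let $\mu$ be the measure $\sqrt{u(1-u)}\,\nu(du)$ written in the variable $\theta$, where $u=\sin^2\theta$. Then $\bar f=-\int v_\theta\,\mu(d\theta)$.

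Fix $\eta\in[\eta_0,1-\eta_0]$ and put $y=\sqrt{\eta(1-\eta)}/(4J)$, so that $y\le\min\{\eta,1-\eta\}/2$. Comparing $\bar g$ with $G$ gives
\[
\frac y2\,\nu\big([\eta-y/2,\eta+y/2]\big)\le\Delta_y^2\bar g(\eta)\lesssim M/J^2 .
\]
In the variable $\theta$, this interval extends a distance $\gtrsim1/J$ on each side. Therefore every interval of length $1/J$ has $\mu$-measure $\lesssim M/J$.

Let $w$ be the convolution of $\mu$ with the uniform density on $[-1/N,1/N]$. It is supported in $\Theta$, and $\|w\|\lesssim NM/J=\zeta M$. On the support of $\mu$, a shift by at most $1/N$ changes $\sin\theta$ and $\cos\theta$ by bounded factors. This gives $|g_1|\lesssim|\bar g|$. Together with the bound on the mass of $\nu$, it also gives $\|w\|_*\lesssim\zeta M$.

Now fix $(a,b)=(\sin^2\vartheta,\cos^2\vartheta)$ with $0<\vartheta<\pi/2$. The derivative of $\theta\mapsto v_\theta(a,b)$ rises from $b$ to $1$, jumps to $-1$ at $\vartheta$, and then rises to $-a$. Its total variation is at most $4$. Averaging over $[\theta-1/N,\theta+1/N]$ changes $v_\theta(a,b)$ by at most $1/N$ times the variation of the derivative on that interval. Integration against $\mu$ and Fubini's theorem give $\|\bar g-g_1\|\lesssim M/(NJ)$.

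Finally, for $u=\sin^2\theta\in[\eta_0,1-\eta_0]$,
\[
\int_{\eta_0}^{1-\eta_0}\frac{v_\theta(\eta,1-\eta)}{(\eta(1-\eta))^{3/2}}\,d\eta\gtrsim1 .
\]
For $u\le1/2$ this follows by restricting to $[u,3u/2]$, and the other case is symmetric. Hence $\int w\lesssim\int_{\eta_0}^{1-\eta_0}|g|(\eta(1-\eta))^{-3/2}d\eta$. Since $\eta_0\ge1/(4n)$, the Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{lemma}[The estimator in one cell]\label{lem:cell}
The functional $\Lambda_i$ is linear, and $\Lambda_iF=F(Z_i)$ for affine $F$. Moreover:
\begin{itemize}
\item[\rm(a)] $|\Lambda_iF|\le\Gamma\sup\{|F(z)|:\|\sqrt z-\sqrt{z_i}\|\le d_i+4\sqrt L\}$.
\item[\rm(b)] Given the pilot counts, if $z_i\in I_i$, then $\Pi_iF$ has mean $V_kF(z_i)$ and $L^2$ norm at most $\Gamma\sup_{I_i}|F|$.
\item[\rm(c)] If $z_i\in I_i$, then $|V_kf_1(z_i)-f_1(z_i)|\lesssim B/L+\|g_1-G\|(s_i+1/L)$.
\end{itemize}
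\end{lemma}

\begin{proof}
The first sentence and the unbiasedness in (b) hold by construction. Each side $[\alpha,\beta]$ of $I_i$ satisfies
\begin{equation}\label{eq:side}
4\sqrt{L\beta}\le\beta-\alpha\le16\sqrt{L\beta}.
\end{equation}
Expand $V_kF$ in the two variables of the form $(a-\beta)/(\beta-\alpha)$. By Proposition~\ref{prop:classical}(a), the absolute values of its coefficients sum to at most $C^k\sup_{I_i}|F|$.

For $1\le j<2k$, apply Cauchy's formula to \eqref{eq:charlier} on the circle $|\xi|=j/(\beta-\alpha)$. If $X\in[\alpha,\beta]$, then \eqref{eq:side} gives
\[
|(1+\xi)^Xe^{-\beta\xi}|\le\exp\big(|X-\beta||\xi|+X|\xi|^2/2\big)\le e^{2j}.
\]
If $X$ is Poisson with mean $a\in[\alpha,\beta]$, then
\[
\E|(1+\xi)^Xe^{-\beta\xi}|^2=\exp\big(2(a-\beta)\operatorname{Re}\xi+a|\xi|^2\big)\le e^{4j}.
\]
So the estimator of $((a-\beta)/(\beta-\alpha))^j$ is at most $e^{2j}$, in absolute value in the first case and in $L^2$ in the second. Taking $c_0$ small proves (a) and (b).

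For (c), let $F$ be the extension of $G$. Since $(a-\alpha)/a\le(\beta-\alpha)/\beta$ on $[\alpha,\beta]$, Proposition~\ref{prop:classical}(c) and \eqref{eq:fourth} bound the best approximation error in either variable by
\[
CB\,\frac{(\beta-\alpha)^2}{\beta k^2}\lesssim\frac BL .
\]
Applying $V_k$ one variable at a time gives $|V_kF-F|\lesssim B/L$ on $I_i$. The remainder $f_1-F$ is bounded by $\|g_1-G\|(a+b)$. With $a(\vartheta)=\alpha+(\beta-\alpha)\sin^2\vartheta$ we have
\[
a(\vartheta+y/k)\le2a(\vartheta)+2(\beta-\alpha)y^2/k^2 .
\]
If $a_i\in[\alpha,\beta]$, then $(\beta-\alpha)/k^2\lesssim(\sqrt{La_i}+L)/L^2\lesssim a_i+1/L$, and likewise for $b_i$. Since $|\chi|$ has a finite second moment, \eqref{eq:V} gives $|V_k(f_1-F)(z_i)|\lesssim\|g_1-G\|(s_i+1/L)$.
\end{proof}

\section{A bound on the sampling error}
\label{sec:sampling}
We remain in the main regime. We first split $f_1$ into its tangent at $z_i$ and a remainder. For $z=(a,b)$, let $\ell_{i,\theta}(z)=a\cot\theta$ if $\theta>\vartheta_i$, and $\ell_{i,\theta}(z)=b\tan\theta$ otherwise. Put
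\[
R_{i,\theta}=\ell_{i,\theta}-v_\theta,\qquad
\ell_i=\int\ell_{i,\theta}\,w(\theta)\,d\theta,\qquad
R_i=\int R_{i,\theta}\,w(\theta)\,d\theta .
\]
Then $f_1=-\ell_i+R_i$ and $R_i(z_i)=0$.

\begin{proposition}\label{prop:remainder}
For $d>0$, let $R^d_{i,\theta}$ be the supremum of $|R_{i,\theta}(z)|$ over $\|\sqrt z-\sqrt{z_i}\|\le d$. For every $w\ge0$ on $\Theta$,
\[
\int_\Theta R^d_{i,\theta}\,w(\theta)\,d\theta\lesssim d^2\|w\|_*,\qquad
\int_\Theta(R^d_{i,\theta})^2\,d\theta\lesssim d^3\sqrt{s_i}+d^4J .
\]
\end{proposition}

\begin{proof}
Write $z=s(\sin^2\vartheta,\cos^2\vartheta)$. The angle between $\sqrt z$ and $\sqrt{z_i}$ satisfies
\begin{equation}\label{eq:angle}
|\vartheta-\vartheta_i|\,\sqrt{\max\{s,s_i\}}\lesssim d .
\end{equation}
The remainder $R_{i,\theta}(z)$ vanishes unless $\theta$ lies between $\vartheta$ and $\vartheta_i$. In that case it is at most
\[
|a\cot\theta-b\tan\theta|
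=\frac{s\,|\sin(\vartheta-\theta)\sin(\vartheta+\theta)|}{\sin\theta\cos\theta}
\le2s|\vartheta-\theta|+\frac{s|\vartheta-\theta|^2}{\sin\theta\cos\theta}.
\]
Therefore
\[
R^d_{i,\theta}\lesssim\Big(d\sqrt{s_i}+\frac{d^2}{\sin\theta\cos\theta}\Big)
\mathbf 1\{|\theta-\vartheta_i|\sqrt{s_i}\le Cd\},
\]
and both bounds follow by integration.
\end{proof}

\begin{lemma}[The error in the main regime]\label{lem:upper}
There is an absolute constant $C$ such that, in the main regime, the following hold for all $P,Q$.
\begin{itemize}
\item[\rm(i)] For each $g\in\mathcal G$, $|\widehat D_t(g)-D(g)|\le C\rho$ with probability at least $1-Ce^{-t}$.
\item[\rm(ii)] If $mt\ge\log^2n$, then with probability at least $1-Ce^{-t}$, $|\widehat D_t(g)-D(g)|\le C(\rho+\kappa)$ for all $g\in\mathcal G$.
\end{itemize}
\end{lemma}

Call cell $i$ \emph{regular} if $s_i\le N^2$ and $d_i\le2\sqrt L$. Put $Y_i=\Lambda_iR_i$ if cell $i$ is regular, and $Y_i=0$ otherwise. Then
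\begin{align*}
\frac n4\big(\widehat D_t(g)-D(g)\big)
&=\underbrace{\sum_i\big[\Lambda_i(\bar f-f_1)+(f_1-f)(z_i)\big]+\sum_{i\text{ not regular}}\Lambda_iR_i}_{T_1}\\
&\quad+\underbrace{\sum_i\E Y_i}_{T_2}
-\underbrace{\sum_i\ell_i(Z_i-z_i)}_{T_3}
+\underbrace{\sum_i(Y_i-\E Y_i)}_{T_4}.
\end{align*}
The lemma follows from four claims, each of which holds with probability at least $1-Ce^{-t}$.
\begin{itemize}
\item[(a)] $|T_1|+|T_2|\lesssim n\rho$ for all $g\in\mathcal G$.
\item[(b)] $|T_3|+|T_4|\lesssim n\rho$ for a fixed $g\in\mathcal G$.
\item[(c)] $|T_3|\lesssim n(\rho+\kappa)$ for all $g\in\mathcal G$.
\item[(d)] $|T_4|\lesssim n(\rho+\kappa)$ for all $g\in\mathcal G$, provided $mt\ge\log^2n$.
\end{itemize}

\begin{proof}[Proof of \emph{(a)}]
By \eqref{eq:tail}, $\E\exp(\frac12d_i^2\mathbf1\{d_i>2\sqrt L\})\le1+16e^{-2L}$. So with probability at least $1-e^{-t}$,
\[
\sum_id_i^2\,\mathbf1\{d_i>2\sqrt L\}\lesssim t .
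\]
This event does not depend on $g$. On it, Lemmas~\ref{lem:convex} and \ref{lem:cell}(a) bound the first sum in $T_1$ by a constant times
\[
\frac{\Gamma M}{\zeta J^2}(n+mL)+\frac{nB}{J^2}\lesssim\frac{MmL\Gamma}\zeta+n\rho .
\]
At most $n/N^2=m/(L\zeta^2)$ cells have $s_i>N^2$. Proposition~\ref{prop:remainder} gives $|\Lambda_iR_i|\lesssim\Gamma\zeta M(d_i^2+L)$. Hence the second sum in $T_1$ is $\lesssim\Gamma\zeta M(m/\zeta^2+t)$. Since $\Gamma/\zeta=e^{-L/25}$ and $t\asymp me^{-L}$, \eqref{eq:negligible} gives $|T_1|\lesssim n\rho$.

For $T_2$, consider a cell with $s_i\le N^2$. Condition on pilot counts with $\|\widetilde Z_i^{1/2}-\sqrt{z_i}\|\le2\sqrt L$, since otherwise $Y_i=0$. Then $z_i\in I_i$. Except with conditional probability $4e^{-4L}$, the cell is regular, $Z_i\in I_i$, and $Y_i=\Pi_iR_i$. By Lemma~\ref{lem:cell}(b) and Cauchy--Schwarz, the conditional mean of $Y_i$ is within $C\Gamma\zeta MLe^{-2L}$ of
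\[
V_kR_i(z_i)=V_kf_1(z_i)-f_1(z_i).
\]
Now use Lemma~\ref{lem:cell}(c), the bound $\|g_1-G\|\lesssim(B+M/\zeta)/J^2$, and $m/L\le n$. They give
\[
|T_2|\lesssim\frac{mB}L+\frac{n(B+M/\zeta)}{J^2}+m\Gamma\zeta MLe^{-2L}\lesssim n\rho .\qedhere
\]
\end{proof}

\begin{proof}[Proof of \emph{(b)}]
The $Y_i$ are independent, with $|Y_i|\lesssim\Gamma\zeta ML$. Hoeffding's inequality gives $|T_4|\lesssim\Gamma\zeta ML\sqrt{mt}$. This is $\lesssim n\rho$ by \eqref{eq:negligible}, since $\sqrt{mt}\asymp me^{-L/2}$.

In $T_3$ it suffices, by symmetry, to treat the first coordinate $\sum_i\gamma(\vartheta_i)(Z_{i1}-a_i)$. Here
\[
\gamma(\vartheta)=\int_{\theta>\vartheta}\cot\theta\;w(\theta)\,d\theta
\]
is nonnegative, continuous and nonincreasing. For $\eta=\sin^2\vartheta>0$, the formula for $f_1$ gives $\gamma(\vartheta)\le|g_1(\eta)|/\eta\lesssim|\bar g(\eta)|/\eta$. The last ratio is nonincreasing, and it is constant on $(0,\eta_0]$.

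Let $\eta_l=2^l\eta_0$ for those $l\ge0$ with $\eta_l\le1/2$. Assign cell $i$ to the group $A_l$ with the largest $l$ such that $\eta_l\le\sin^2\vartheta_i$, or to $A_0$ if there is no such $l$. Put $x_l=|g(\eta_l)|/\sqrt{\eta_l}$. Since $\sqrt{\eta_l}\ge1/(2J)\ge h$, \eqref{eq:basic} gives $x_l\lesssim S$. For $i\in A_l$,
\begin{equation}\label{eq:groups}
a_i\le4\eta_ls_i,\qquad \gamma(\vartheta_i)\lesssim x_l/\sqrt{\eta_l}.
\end{equation}
Thus $\sum_ia_i\gamma(\vartheta_i)^2\lesssim nS^2$ and $\max_i\gamma(\vartheta_i)\lesssim S/h$. Bernstein's inequality for weighted Poisson sums gives $|T_3|\lesssim S\sqrt{nt}+St/h=2n\omega(h)$.
\end{proof}

\begin{proof}[Proof of \emph{(c)}]
Order each group $A_l$ by increasing $\vartheta_i$. Consider the martingale formed by the partial sums of $(h/\sqrt{\eta_l})(Z_{i1}-a_i)$ over this group. Let $X_l$ be its final value and $\xi_l$ its largest absolute value. The $\xi_l$ are independent and do not depend on $g$. Since $\gamma$ is monotone, summation by parts gives
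\begin{equation}\label{eq:abel}
\Big|\sum_i\gamma(\vartheta_i)(Z_{i1}-a_i)\Big|\lesssim\frac1h\sum_lx_l\xi_l .
\end{equation}
Let $\sigma_l^2=\operatorname{Var}X_l$. By \eqref{eq:groups}, $\sum_l\sigma_l^2\le2t$. Since $h/\sqrt{\eta_l}\le1$, we have $\E\cosh X_l\le e^{\sigma_l^2}$. Apply Doob's $L^2$ inequality to the image of the martingale under the convex function $|\sinh(\cdot/2)|$. This gives
\[
\E\cosh\xi_l\le1+4(e^{\sigma_l^2}-1)\le e^{4\sigma_l^2}.
\]
So with probability at least $1-e^{-t}$ we have $\sum_l\log\cosh\xi_l\le9t$.

For $0\le y\le1$ and $\xi\ge0$ we have $y\xi\lesssim y^2+\log\cosh\xi$. Apply this with $y_l=x_l/(\|x\|+\|x\|_2/\sqrt t)$, for which $\sum_ly_l^2\le t$. On the same event, for every $g$,
\[
\sum_lx_l\xi_l\lesssim t\|x\|+\sqrt t\,\|x\|_2 .
\]
Concavity of $|g|$ gives $|g|\ge|g(\eta_l)|/4$ on $[\eta_l,3\eta_l/2]$, and hence $\|x\|_2\lesssim\kappa\sqrt n$. Substituting this and $\|x\|\lesssim S$ in \eqref{eq:abel} gives $|T_3|\lesssim n\omega(h)+n\kappa$.
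\end{proof}

\begin{proof}[Proof of \emph{(d)}]
Let $Y_i(\theta)=\Lambda_iR_{i,\theta}$ for regular cells, and $Y_i(\theta)=0$ otherwise. Put $\Xi(\theta)=\sum_i(Y_i(\theta)-\E Y_i(\theta))$. This process does not depend on $g$. Since each $\Lambda_i$ is a compactly supported finite signed measure, $T_4=\int\Xi w$.

Lemma~\ref{lem:cell}(a) and Proposition~\ref{prop:remainder} give $\int Y_i(\theta)^2d\theta\lesssim\Gamma^2L^2N$. By independence, $\E\int\Xi^2\lesssim m\Gamma^2L^2N$. Define
\[
\tau=\frac m{N\zeta^4},\qquad
\Xi^*=\sup\Big\{\Big|\int\Xi u\Big|:\ u\ge0,\ \|u\|_*\le1,\ \int u\le\tau\Big\}.
\]
Each such $u$ has $\int u^2\le\tau$. So Cauchy--Schwarz gives $\E\,\Xi^*\lesssim\Gamma Lm/\zeta^2$.

By Proposition~\ref{prop:remainder}, changing the counts of one cell changes $\Xi^*$ by at most $C\Gamma L$. Also $\sqrt{mt}\lesssim m/\zeta^2$. McDiarmid's inequality therefore gives $\Xi^*\lesssim\Gamma Lm/\zeta^2$ with probability at least $1-e^{-t}$. On this event, for every $g$, Lemma~\ref{lem:convex} yields
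\[
|T_4|\le\Xi^*\Big(\|w\|_*+\frac1\tau\int w\Big)
\lesssim\frac{MmL\Gamma}\zeta+n\kappa\cdot\Gamma\zeta^3L^{3/2}\sqrt{\frac{\log n}m}.
\]
The first term is $\lesssim n\rho$ by \eqref{eq:negligible}. If $mt\ge\log^2n$, then $\sqrt{\log n/m}\lesssim e^{-L/4}$. Since $\Gamma\zeta^3=e^{0.16L}$, the second term is $\lesssim n\kappa$.
\end{proof}

\section{A lower bound at every confidence level}
\label{sec:lower}
We first construct two priors for one cell. For $z\in[0,\infty)^2$, let $\operatorname{Poi}(z)$ denote the law of two independent Poisson variables with mean vector $z$.

\begin{lemma}[Two priors]\label{lem:priors}
Let $j,K\ge1$ be integers and put $\lambda=j^2/(400K)$. There are compactly supported probability measures $\pi_0,\pi_1$ on $[0,\infty)^2$ with the following properties.
\begin{itemize}
\item[\rm(a)] They have the same mean $\bar z$, whose coordinates sum to at most $2\lambda$, and $\int f\,d(\pi_1-\pi_0)\gtrsim\lambda E_{2j-1}$.
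\item[\rm(b)] The two mixtures $\int\operatorname{Poi}(z)\,\pi_l(dz)$ have total variation distance $\lesssim e^{-K/2}$.
\item[\rm(c)] Under each prior, $f(z)$ has standard deviation $\lesssim\lambda\omega(1/j)+K\|g\|$, and each coordinate of $z$ has standard deviation $\lesssim\lambda/j+K$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose $\eta_*=\sin^2\vartheta_*$ with $|(g-V_jg)(\eta_*)|\ge E_{2j-1}$. Let $\sigma$ be the signed measure on $[0,1]$ representing the functional
\[
u\mapsto\pm\frac{(u-V_ju)(\eta_*)}{1+\|\chi\|_1}.
\]
It has total variation at most $1$ and annihilates polynomials of degree at most $j$. With the right sign, $\int g\,d\sigma\gtrsim E_{2j-1}$.

In each of two cases we specify a signed measure $\Sigma$ on $[0,\infty)^2$ and a point $z_*$. The measure annihilates affine functions and has total variation at most $3/2$. We let $\pi_1$ and $\pi_0$ be its positive and negative parts, each completed to a probability measure by an atom at $z_*$. For (b), we must bound $\int H\,d\Sigma$, where $H(z)$ is the probability of an arbitrary set under $\operatorname{Poi}(z)$. The function $H$ is entire, and
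\begin{equation}\label{eq:entire}
|H(a,b)|\le\exp\big(|a|+|b|-\operatorname{Re}(a+b)\big).
\end{equation}

\emph{Case $j\ge K$.} Let $\Sigma$ be the image of $\sigma$ under $\eta\mapsto\lambda(\eta,1-\eta)$, and let $z_*$ be the image of $\eta_*$. Part (a) is immediate. Part (c) follows from \eqref{eq:V}, the bound $\omega(|y|/j)\le(1+|y|)\omega(1/j)$, and the decay of $\chi$.

Put $u(\vartheta)=H(\lambda\sin^2\vartheta,\lambda\cos^2\vartheta)$. For $|\operatorname{Im}\vartheta|\le K/j\le1$, \eqref{eq:entire} gives
\[
|u(\vartheta)|\le\exp\big(\lambda(\cosh(2K/j)-1)\big)\le e^{K/100}.
\]
Cauchy's estimate gives $\|u^{(K)}\|\le j^Ke^{K/100}$ on the real line. By Favard's inequality, $u$ is within $Ce^{-K/2}$ of a trigonometric polynomial of degree at most $2j$. Since $u$ is even and $\pi$-periodic, we may take this to be a polynomial of degree at most $j$ in $\sin^2\vartheta$. As $\sigma$ annihilates it, (b) follows.

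\emph{Case $j<K$.} Put $W=K/16$, so that $\lambda=Wj^2/(25K^2)$. We use the smallness of incomplete polynomials near the origin, a phenomenon studied by \citet{Lorentz}. Let $u\in\operatorname{span}\{s^j,\ldots,s^{K-1}\}$. Proposition~\ref{prop:classical}(a) gives
\[
\sup_{[0,\lambda]}|u|\le\sum_{r\ge j}\Big(\frac{e^2K^2\lambda}{Wr^2}\Big)^r\sup_{[0,W]}|u|\le\frac12\sup_{[0,W]}|u| .
\]
Hence $|u(\lambda)|\le\frac12\sup_{[\lambda,W]}|u|$. By the Hahn--Banach theorem there is a signed measure $\nu$ on $[\lambda,W]$, of total variation at most $1/2$, with $\int u\,d\nu=u(\lambda)$ for all such $u$. Let $\nu'$ be the unit mass at $\lambda$ minus $(\lambda/s)\,\nu(ds)$. It has total variation at most $3/2$, and
\[
\int s\,d\nu'\ge\frac\lambda2,\qquad \int s\,d|\nu'|\le\frac{3\lambda}2,\qquad \int s^r\,d\nu'=0\quad(j<r\le K).
\]
Let $\Sigma$ be the image of $\nu'\otimes\sigma$ under $(s,\eta)\mapsto s(\eta,1-\eta)$, and let $z_*=0$. Then (a) holds. Part (c) holds because the support lies in $a+b\le W$.

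The measure $\Sigma$ annihilates homogeneous polynomials of degree $r\le j$ because of $\sigma$, and of degree $j<r\le K$ because of $\nu'$. Apply Cauchy's estimate to $\xi\mapsto H(\xi z)$ on $|\xi|=e^2$. By \eqref{eq:entire}, the homogeneous part of $H$ of degree $r$ is at most $e^{2e^2W-2r}\le e^{K-2r}$ on the support. Summing over $r>K$ proves (b).
\end{proof}

\begin{lemma}[The lower bound]\label{lem:lower}
Let $\delta=e^{-t}\le1/4$. If an estimator $T$ satisfies $\PP\{|T-D(g)|>\varepsilon\}\le\delta$ for all $P,Q$, then $\varepsilon\gtrsim\rho_\phi(t)$.
\end{lemma}

\begin{proof}
\emph{The term $\omega(h)$.} For $\vartheta\in[0,\pi/2]$, consider the distributions on three cells
\[
P_\vartheta=(\tfrac12\sin^2\vartheta,\ 1-\tfrac12\sin^2\vartheta,\ 0),\qquad
Q_\vartheta=(\tfrac12\cos^2\vartheta,\ 0,\ 1-\tfrac12\cos^2\vartheta).
\]
They have $D(g)=\frac12g(\sin^2\vartheta)$. The vectors $\sqrt{P_\vartheta}$ and $\sqrt{Q_\vartheta}$ are $1$-Lipschitz in $\vartheta$ for the Euclidean norm. If $|\vartheta-\vartheta'|\le\theta:=\min\{h,1\}/10$, the two laws of the data have Hellinger affinity $A\ge(1-\theta^2/2)^{2n}\ge\delta^{1/50}$. The two error probabilities of any test then sum to at least $1-\sqrt{1-A^2}>2\delta$. Therefore
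\begin{equation}\label{eq:twopoint}
\varepsilon\ge\omega(\theta)/4\gtrsim\omega(h).
\end{equation}

\emph{Reduction to the main regime.} Jackson's inequality and subadditivity give $B/J^2\lesssim\omega(1/J)$. If $m<C_0t$, then $1/J\lesssim h$, and \eqref{eq:twopoint} suffices. If $m\ge C_0t$ and $n<m/L$, then $B/J^2=E_1$. We may then regard $T$ as an estimator based on $\lceil m/L\rceil$ samples, for which $J^2\le2$. So it remains to prove $\varepsilon\gtrsim B/J^2$ in the main regime.

\emph{The experiment.} Let $j_0$ attain the maximum defining $B$. Apply Lemma~\ref{lem:priors} with $j=\lceil j_0/2\rceil$ and $K=\lceil4L\rceil$. Then
\begin{equation}\label{eq:gap}
\int f\,d(\pi_1-\pi_0)\gtrsim B/L,\qquad m\lambda\le n/400 .
\end{equation}
For $C_0$ large, the total variation distance $\epsilon_0$ between the two mixtures is at most $t/(20m)$.

Give the first $m-1$ cells intensities $z_i$ drawn independently from $\pi_l$. Give the last cell the fixed intensity $(4n,4n)-(m-1)\bar z$. Let $D^z$ be the value of $D(g)$ for the two distributions obtained by normalizing the intensities. Observe independent $\operatorname{Poi}(z_i)$ counts. When both totals are at least $n$, draw $n$ observations from each without replacement and apply $T$. For every $z$, the probability that both totals are at least $n$ and $|T-D^z|>\varepsilon$ is at most $\delta$.

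\emph{A coupling.} Let $r_0,r_1$ be the mass functions of the two mixtures. Independently for each $i<m$, draw the counts from $\min\{r_0,r_1\}/(1-\epsilon_0)$. Then draw $z_i^0$ and $z_i^1$ from the posteriors under $\pi_0$ and $\pi_1$. The last cell keeps its Poisson law.

For each $l$, the joint law of $z^l$ and the counts is at most $(1-\epsilon_0)^{-m}\le e^{t/10}$ times its law in the experiment. So each of the two error events has probability at most $\delta^{9/10}<0.3$ under the coupling. With probability at least $0.9$, the last cell alone makes both totals at least $n$.

The law $\pi_l'$ of $z_i^l$ satisfies $\pi_l=(1-\epsilon_0)\pi_l'+\epsilon_0\pi_l''$ for some probability measure $\pi_l''$. If a function has standard deviation $\varsigma$ under $\pi_l$, then passing to $\pi_l'$ moves its mean by at most $2\sqrt{\epsilon_0}\,\varsigma$ and leaves its variance at most $2\varsigma^2$. Apply Chebyshev's inequality to $f$ and to the two coordinates, for $l=0,1$. With probability at least $0.9$, each of these six sums over $i<m$ is within $C\sqrt{mt}\,\varsigma$ of its mean under the original prior.

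Fix an outcome in which neither error event occurs, both totals are at least $n$, and all six bounds hold. Then $|D^{z^1}-D^{z^0}|\le2\varepsilon$. By \eqref{eq:regime},
\[
\frac{\sqrt{mt}}n\cdot\frac\lambda j\le h,\qquad
\frac{\sqrt{mt}}n\cdot K\lesssim\frac{L^2e^{-L/2}}{J^2}=:h'.
\]
So all total intensities equal $4n(1+O(h+h'))$, and $h+h'$ is small. The function $|f|$ is concave, nonnegative and homogeneous, and hence nondecreasing in each variable. Normalizing by the true totals instead of $4n$ therefore changes the divergence by $O((h+h')\|g\|)$.

By Lemma~\ref{lem:priors}(c) and $\omega(1/j)\lesssim S/j$, the sums of $f$, divided by $4n$, deviate from their prior means by $O(\omega(h)+h'\|g\|)$. Using \eqref{eq:basic} and \eqref{eq:gap}, we conclude that
\[
2\varepsilon\ge\big(c-CL^2e^{-L/2}\big)\frac B{J^2}-C\omega(h)
\]
for absolute constants $c,C>0$. For $C_0$ large, this and \eqref{eq:twopoint} prove the lemma.
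\end{proof}

\section{Optimal concentration of the $\phi$-divergence estimator}
\label{sec:main}

\begin{theorem}[The optimal error at every confidence level]\label{thm:one}
There are absolute constants $c,C>0$ such that the following hold for all $m\ge3$, $n\ge1$ and all $\phi$ satisfying Assumption~\ref{ass}.
\begin{itemize}
\item[\rm(a)] There is an estimator $\widehat D_\phi$ such that, for all $P,Q$ and all $\delta\in(0,1/4]$,
\[
\PP\big\{|\widehat D_\phi-D_\phi(P\|Q)|\le C\rho_\phi(\log(1/\delta))\big\}\ge1-\delta .
\]
\item[\rm(b)] Let $\delta\in(0,1/4]$. If some estimator has error at most $\varepsilon$ with probability at least $1-\delta$ for all $P,Q$, then $\varepsilon\ge c\,\rho_\phi(\log(1/\delta))$.
\end{itemize}
\end{theorem}

\begin{theorem}[One estimate for all divergences]\label{thm:all}
There is an absolute constant $C$ with the following property. For all $m\ge3$ and $n\ge1$ there is an estimator $(\widehat P,\widehat Q)$, whose values are pairs of distributions on the $m$ cells, such that the following hold for all $P,Q$ and all $\delta\in(0,1/4]$. Here $\phi$ ranges over all functions satisfying Assumption~\ref{ass}.
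\begin{itemize}
\item[\rm(a)] If $\delta\le1/n$, then
\[
\PP\big\{|D_\phi(\widehat P\|\widehat Q)-D_\phi(P\|Q)|\le C\rho_\phi(\log(1/\delta))\ \text{ for all }\phi\big\}\ge1-\delta .
\]
\item[\rm(b)] If $m\ge\log^2n$, then
\[
\PP\big\{|D_\phi(\widehat P\|\widehat Q)-D_\phi(P\|Q)|\le C\rho_\phi(\log(1/\delta))+C\kappa_\phi\ \text{ for all }\phi\big\}\ge1-\delta .
\]
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorems~\ref{thm:one} and \ref{thm:all}]
Theorem~\ref{thm:one}(b) is Lemma~\ref{lem:lower}. For the upper bounds, we first treat Algorithm~\ref{alg} when it stops at Step 1 or Step 3.

If $t\ge n/6$ or $n<m/L$, its error is at most $2\|g\|\lesssim\rho$ by \eqref{eq:basic}. Suppose next that $t<n/6$ and $m<C_0t$. By \eqref{eq:tail}, $\sum_id_i^2\lesssim m+t\lesssim t$ with probability at least $1-e^{-t}$. Let $\bar s_i$ be the larger of $s_i$ and the sum of the coordinates of $Z_i$. Separating the radial and angular changes, \eqref{eq:basic} and \eqref{eq:angle} give
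\[
|f(Z_i)-f(z_i)|\lesssim\omega(h)\big(\bar s_i+d_i\sqrt{\bar s_i}/h\big)\lesssim\omega(h)\big(s_i+d_i^2/h^2\big).
\]
On the same event, the error is therefore $\lesssim\omega(h)$ for all $g$.

Combine these cases with Lemma~\ref{lem:upper}. For an absolute constant $C_1\ge1$, every $t\ge1$ and every $g\in\mathcal G$,
\begin{equation}\label{eq:fixed}
\PP\{|\widehat D_t(g)-D(g)|>C_1\rho_\phi(t)\}\le C_1e^{-t}.
\end{equation}
If $m\ge\log^2n$ or $t\ge\log n$, then $mt\ge\log^2n$ holds in the main regime. Under either condition we thus also have
\begin{equation}\label{eq:uniform}
\PP\{|\widehat D_t(g)-D(g)|>C_1(\rho_\phi(t)+\kappa_\phi)\text{ for some }g\in\mathcal G\}\le C_1e^{-t}.
\end{equation}

For each integer $t\ge1$, let $\mathcal C_t$ be the set of pairs $(P',Q')$ such that
\[
\Big|\widehat D_t(g)-\sum_if(p_i',q_i')\Big|\le C_1(\rho_\phi(t)+\kappa_\phi)\qquad\text{for all }g\in\mathcal G .
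\]
These sets are compact, and they contain every pair when $t\ge n/6$. Let $\hat t$ be the least $t$ for which $\bigcap_{r\ge t}\mathcal C_r$ is nonempty. Let $(\widehat P,\widehat Q)$ be the lexicographically least point of this intersection. Both sides of the defining inequality are continuous in $g$, so countably many $g$ suffice and the selection is measurable.

Suppose that $\delta\le1/n$ or $m\ge\log^2n$, and take $t=\lceil\log(2C_1/\delta)\rceil$. By \eqref{eq:uniform} and a union bound, the true pair lies in $\bigcap_{r\ge t}\mathcal C_r$ with probability at least $1-\delta$. In that event $\hat t\le t$, so $(\widehat P,\widehat Q)$ and $(P,Q)$ both lie in $\mathcal C_t$. Their divergences then differ by at most $2C_1(\rho_\phi(t)+\kappa_\phi)$ for all $\phi$. Since $\rho_\phi(t)\lesssim\rho_\phi(\log(1/\delta))$, this proves Theorem~\ref{thm:all}(b).

For Theorem~\ref{thm:all}(a), note that \eqref{eq:basic} gives $|g(\eta)|\lesssim\omega(h)(1+\sqrt{\eta(1-\eta)}/h)$. Substitution in \eqref{eq:rate} gives
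\[
\kappa_\phi^2\lesssim\omega(h)^2\Big(1+\frac{\log n}t\Big).
\]
So $\kappa_\phi\lesssim\rho_\phi(t)$ when $t\ge\log n$, and part (a) follows.

Finally, fix $g$ and repeat the intersection argument with this $g$ alone. Use the radius $C_1\rho_\phi(t)$, and \eqref{eq:fixed} in place of \eqref{eq:uniform}. This proves Theorem~\ref{thm:one}(a).
\end{proof}

In Theorem~\ref{thm:all}(b), the term $\kappa_\phi$ does not change the order for any divergence in Table~\ref{tab}, with $U$ fixed. Indeed, $\rho\gtrsim\|g\|/\sqrt n$, so $\kappa\le C_\phi\rho$ whenever $g(\eta)/(\eta(1-\eta))$ is square integrable. This covers every row except Hellinger. For Hellinger, $\kappa\lesssim\sqrt{\log(2n)/n}\lesssim1/J$ when $m\ge\log^2n$.

\begin{corollary}[Data dependent partitions]
Let $P^\circ,Q^\circ$ be distributions on any measurable space. Build a measurable partition with $m\ge3$ cells by any rule, using data independent of the $n$ samples from each distribution. Let $P,Q$ be the cell probabilities. Let $\delta=e^{-t}\le1/4$, and suppose that $\delta\le1/n$ or $m\ge\log^2n$. Then, with probability at least $1-\delta$, both of the following hold for an absolute constant $C$.
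\begin{itemize}
\item[\rm(a)] For all $\phi$ satisfying Assumption~\ref{ass},
\[
D_\phi(P^\circ\|Q^\circ)\ge D_\phi(\widehat P\|\widehat Q)-C(\rho_\phi(t)+\kappa_\phi).
\]
\item[\rm(b)] The Bayes errors on the partition satisfy
\[
\sup_{0\le u\le1}\Big|\sum_i\min\{(1-u)\hat p_i,\,u\hat q_i\}-\sum_i\min\{(1-u)p_i,\,uq_i\}\Big|
\le C\Big(\sqrt{\frac m{nL}}+\sqrt{\frac tn}\Big).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:all} conditionally on the partition. Part (a) follows from the data processing inequality. For (b), take $g(\eta)=-\min\{(1-u)\eta,\,u(1-\eta)\}$. These functions are $1$-Lipschitz, so $E_j\lesssim1/j$, $\omega(h)\le h$ and $\kappa\lesssim n^{-1/2}$, uniformly in $u$.
\end{proof}

\section{Concluding Remarks}
On a partition with $m$ cells, the optimal error at confidence $1-e^{-t}$ is the sum of two terms. The first is an approximation error at the effective sample size $n\log(e+m/t)$. The second is a modulus of continuity at $\sqrt{t/n}$. Once $t\ge\log n$, one estimated pair attains this error for all $\phi$ in Assumption~\ref{ass} at the same time.

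The results concern the divergence on the partition. Their two-sided bounds do not include the integration error for continuous distributions, which requires further assumptions. For KL and $\chi^2$ under a ratio bound we have proved only upper bounds. We have not shown that $\kappa_\phi$ is necessary when $\delta>1/n$, and we do not claim that the final selection of $(\widehat P,\widehat Q)$ is computationally efficient.

\begin{thebibliography}{99}
\small

\bibitem[Acharya(2018)]{Acharya}
Acharya, J. (2018). Profile maximum likelihood is optimal for estimating KL divergence. \emph{Proc. ISIT}.

\bibitem[Acharya et~al.(2017)]{ADOS}
Acharya, J., Das, H., Orlitsky, A., and Suresh, A. T. (2017). A unified maximum likelihood approach for estimating symmetric properties of discrete distributions. \emph{Proc. ICML}.

\bibitem[Bu et~al.(2018)]{BZLV}
Bu, Y., Zou, S., Liang, Y., and Veeravalli, V. V. (2018). Estimation of KL divergence: optimal minimax rate. \emph{IEEE Trans. Inform. Theory}, 64.

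\bibitem[Cai and Low(2011)]{CL}
Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.}, 39.

\bibitem[DeVore and Lorentz(1993)]{DL}
DeVore, R. A. and Lorentz, G. G. (1993). \emph{Constructive Approximation}. Springer.

\bibitem[Devroye et~al.(2016)]{DLLO}
Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. \emph{Ann. Statist.}, 44.

\bibitem[Diakonikolas et~al.(2021)]{DGKPP}
Diakonikolas, I., Gouleakis, T., Kane, D. M., Peebles, J., and Price, E. (2021). Optimal testing of discrete distributions with high probability. \emph{Proc. STOC}.

\bibitem[Ditzian and Totik(1987)]{DT}
Ditzian, Z. and Totik, V. (1987). \emph{Moduli of Smoothness}. Springer. Theorems 2.1.1 and 7.2.1.

\bibitem[Han(2021)]{Han}
Han, Y. (2021). On the high accuracy limitation of adaptive property estimation. \emph{Proc. AISTATS}.

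\bibitem[Han et~al.(2016)]{HJW16}
Han, Y., Jiao, J., and Weissman, T. (2016). Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.

\bibitem[Han et~al.(2018)]{HJW18}
Han, Y., Jiao, J., and Weissman, T. (2018). Local moment matching: a unified methodology for symmetric functional estimation and distribution estimation under Wasserstein distance. \emph{Proc. COLT}.

\bibitem[Han and Shiragur(2021)]{HS}
Han, Y. and Shiragur, K. (2021). On the competitive analysis and high accuracy optimality of profile maximum likelihood. \emph{Proc. SODA}.

\bibitem[Hao and Orlitsky(2019)]{HO}
Hao, Y. and Orlitsky, A. (2019). Unified sample-optimal property estimation in near-linear time. \emph{Proc. NeurIPS}.

\bibitem[Jiao et~al.(2018)]{JHW}
Jiao, J., Han, Y., and Weissman, T. (2018). Minimax estimation of the $L_1$ distance. \emph{IEEE Trans. Inform. Theory}, 64.

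\bibitem[Lepski et~al.(1999)]{LNS}
Lepski, O., Nemirovski, A., and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields}, 113.

\bibitem[Liese and Vajda(2006)]{LV}
Liese, F. and Vajda, I. (2006). On divergences and informations in statistics and information theory. \emph{IEEE Trans. Inform. Theory}, 52.

\bibitem[Lorentz(1977)]{Lorentz}
Lorentz, G. G. (1977). Approximation by incomplete polynomials (problems and results). In \emph{Pad\'e and Rational Approximation}. Academic Press.

\bibitem[Luo and Mehrotra(2018)]{LM}
Luo, F. and Mehrotra, S. (2018). A concentration result of estimating phi-divergence using data dependent partition. arXiv:1801.00852.

\bibitem[Polyanskiy and Wu(2019)]{PW}
Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

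\bibitem[Valiant and Valiant(2011)]{VV}
Valiant, G. and Valiant, P. (2011). The power of linear estimators. \emph{Proc. FOCS}.

\bibitem[Wang(2026)]{Wang}
Wang, Qisheng (2026). Optimal min-entropy estimation with high probability. arXiv:2611.23116.

\bibitem[Wang et~al.(2005)]{WKV}
Wang, Qing, Kulkarni, S. R., and Verd\'u, S. (2005). Divergence estimation of continuous distributions based on data-dependent partitions. \emph{IEEE Trans. Inform. Theory}, 51.

\bibitem[Wu and Yang(2016)]{WY}
Wu, Y. and Yang, P. (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. \emph{IEEE Trans. Inform. Theory}, 62.

\end{thebibliography}

\end{document}
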